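# The Value of Gradient-Informed Layer Pruning in Federated Learning: Tight Upload Bounds for Score-Based Protocols

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge devices in federated learning (FL) can save uplink energy by scoring the layers of their updates and sending only the most important ones. We determine how much this saves for smooth nonconvex losses with unrestricted data heterogeneity. We study *score-based protocols*, which upload whole layers and may use unlimited local steps, memory, downloads and scalar messages, but handle layer vectors only through linear combinations, inner products and local gradient evaluations. Consider $L$ equally sized, high-dimensional layers, and let $T$ be the order of the round complexity of gradient descent. If the global gradient always occupies at most $s\ge2$ layers, the best deterministic protocol needs $\Theta(L+\sqrt{sL}\,T)$ uploads per device. For a fixed number of devices and large $T$, randomization does not help, data-independent masks need $\Theta(LT)$ uploads, and access to the scores of the global gradient lowers the cost to $\Theta(sT)$. Local scores therefore achieve the geometric mean of these two extremes. Without any sparsity assumption, we find the deterministic complexity, up to absolute constants, of every stationarity criterion given by a symmetric norm of the layer energies. For the layer-wise $\ell_p$ norm with $p\ge2$, it is $\Theta(L+L^{p/(2p-2)}T)$.**

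***Index Terms*—Federated Learning, Layer Pruning, Uplink Energy, Error Feedback, Lower Bounds**

## I. Introduction

Battery-powered devices in FL [2] pay for every update they transmit. One remedy is to train the full model locally and upload only some of its layers [1], [3]. In FLEAT, Dogani *et al.* [1] select these layers by their share of the squared gradient norm. They describe the concentration of the shares by a Lorenz curve and use it to tune pruning jointly with local steps. This design raises a basic question: *how many uploads can importance scores save when importance is concentrated?*

**Challenges:** A device scores its own gradient, whereas progress depends on the average gradient. Under heterogeneous data, large local blocks may cancel. The usual contraction analysis does not capture concentration of the average, because it charges a factor $L/q$ in rounds for sending $q$ of $L$ layers. A lower bound has a different difficulty. It must handle devices that inspect their losses, exchange scores and only then decide what to send.

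**Our Proposal:** We study all protocols built from such scores at once. For the upper bound we introduce Threshold-Refreshed Importance Pruning (TRIP). For the lower bound we construct losses in which a few useful layers are hidden among many whose gradients cancel across devices.

**Our Contribution.** We match the two bounds up to absolute constants for deterministic score-based protocols, with any number $K\ge2$ of devices and sufficiently large layers of equal size. For randomized protocols the bounds match when $K$ is fixed. To our knowledge, this is the first tight account of what device-side selection gains from a concentrated global gradient.

**Our findings.** Let $T=\beta\Delta/\varepsilon^2$ for smoothness $\beta$, initial gap $\Delta$ and target gradient norm $\varepsilon$. Under the conditions above, with $T$ at least an absolute constant:

- *A square-root law.* If $s\ge2$ layers always carry a fixed share of the squared global gradient norm, the cost is $\Theta(L+\sqrt{sL}\,T)$ uploads per device. The lower bound holds even when the share is 100%.
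- *One formula for all importance norms.* Without a concentration assumption, the cost is $\Theta(L+\Lambda T)$, where $\Lambda$ is given by (2).
- *Local steps do not improve the worst case.* TRIP uses one exact gradient per device per round, while the lower bound allows arbitrarily many.
- *The remaining gap is one of information.* For fixed $K$ and large $T$, global scores reduce $\sqrt{sL}$ to $s$ on $s$-sparse problems, and data-independent masks raise it to $L$.

## II. Related Work

**Layer pruning and energy.** FedLP [3] prunes layers, and FLEAT [1] adds gradient scores and an energy controller. Athanasakos [4] ranks parameters by magnitude per unit energy within a round. We minimize uploads over the entire run.

**Greedy sparsification.** Distributed Top-$q$ compression can diverge without memory [5], and error feedback restores convergence [6], [7]. The standard EF21 bound gives $O(LT)$ uploads per device, the same as uncompressed descent. The closest result to ours is by Richtárik, Gasanov and Burlachenko [8], who prove a gain when each feature belongs to few devices. Other work assumes that the vectors being compressed are themselves compressible [9]. Our local gradients and residuals may be dense.

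**Randomization and sketching.** Unbiased compression gains from averaging over many devices [10]. Linear sketches find large entries of the aggregate directly [11], [12]. Sketches lie outside the score-based class, and our results show that no scoring rule in the class can replace them.

**Lower bounds.** Huang *et al.* [13] prove lower bounds against a worst-case compressor, whereas our protocols choose what to send. We build on chain constructions [14], [15], sequences of saddle points [16], and the symbolic simulation used for generic algorithms [17].

**Positioning and key distinctions.** Our algorithms borrow gradient memory from LAG [18] and EF21 [7], and a fixed threshold from [19]. Lemma 2 adapts the averaging invariant used for cup games [20]. The new elements are the optimal rates, the combination of sparse and dense steps that attains them, and the hard instances. Table I summarizes the results.

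**Table I.** Uploads divided by $T$, up to constants, for fixed $K\ge2$, $T\ge CL$ and large layers.

| Criterion | Oblivious masks | Local scores | Global scores |
|---|---|---|---|
| Euclidean, $s$-sparse $\nabla F$, $s\ge2$ | $L$ | $\sqrt{sL}$ | $s$ |
| Top-$s$ norm | $L$ | $\sqrt{sL}$ | $s$ |
| $\ell_p$ norm, $p\ge2$ | $L$ | $L^{p/(2p-2)}$ | $L^{2/p}$ |
| Any importance norm | $L$ | $\Lambda$ | $\nu(L)$ |

## III. System Model

### A. Entities, Data, and Notation

A server without data and $K$ devices minimize $F=\frac1K\sum_kF_k$. A model $w=(w(1),\dots,w(L))$ has layers $w(l)\in\mathbb R^D$. We translate the initial model to $0$. The norm $\|\cdot\|$ is Euclidean, and $\nabla_l$ denotes block $l$ of a gradient. The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Smoothness).** Every $\nabla F_k$ is $\beta$-Lipschitz.

**Assumption 2 (Initial gap).** $F(0)-\inf F\le\Delta$.

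Both assumptions hold throughout. We impose no similarity condition on the devices. We call $\nabla F$ *$s$-sparse* if it has at most $s$ nonzero blocks at every point. These blocks may vary with the point.

### B. Accuracy Criteria

Let $N$ be a norm on $\mathbb R^L$ that is invariant under permutations and sign changes, with $N(1,0,\dots,0)=1$. Its *importance norm* is defined by

$$\|g\|_N^2=N\big(\|g(1)\|^2,\dots,\|g(L)\|^2\big).\tag{1}$$

The task is to output $w$ with $\|\nabla F(w)\|_N\le\varepsilon$. Let $\nu(j)$ be the value of $N$ on a vector with $j$ ones and $L-j$ zeros. Put

$$T=\frac{\beta\Delta}{\varepsilon^2},\qquad \Lambda=\max\{j\in[L]:\ j^2\le L\,\nu(j)\}.\tag{2}$$

There are two main examples.

- The top-$s$ norm $\|g\|_{(s)}$ is the Euclidean norm of the $s$ largest blocks. Here $\nu(j)=\min\{j,s\}$ and $\Lambda=\lfloor\sqrt{sL}\rfloor$.
- The $\ell_p$ norm of the block norms has $\nu(j)=j^{2/p}$ and $\Lambda=\lfloor L^{p/(2p-2)}\rfloor$ for $p\ge2$. The exponents at $p=2,4,\infty$ are $1,\frac23,\frac12$.

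**Lemma 1 (Properties of importance norms).**

1. $\max_l\|g(l)\|\le\|g\|_N\le\|g\|$.
2. If $j\in[L]$, $0\le a_l\le\alpha$ and $\sum_la_l\le j\alpha$, then $N(a)\le\alpha\nu(j)$.
3. $\nu(j)$ is nondecreasing and $\nu(j)/j$ is nonincreasing.
4. $j^2\le L\nu(j)$ for all $j\le\Lambda$, and $L\nu(\Lambda)\le4\Lambda^2$.

The proof is in Appendix A-A.

### C. Score-Based Protocols

For each layer there is a public list of vectors, initially containing only $0$, and a private list at each device. A vector is *available* to a device if it is public or in that device's list. A controller sees all scalars and adaptively orders the following operations.

1. *Combine.* A device stores a linear combination of available vectors from one layer. Combinations of public vectors are public.
2. *Measure.* A device reports the inner product of two available vectors from one layer.
3. *Evaluate.* Device $k$ assembles $w$ from available vectors, reports $F_k(w)$, and privately stores the blocks of $\nabla F_k(w)$.
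4. *Upload.* A device makes one private vector public.

The output is assembled from public vectors. The cost is the worst-case number of uploads, and everything else is free. A randomized controller may toss coins and must succeed with probability at least $2/3$ on each instance.

With exact gradients, this class contains FedAvg, FLEAT, and layer-level versions of Top-$q$, error feedback and lazy aggregation. Scores may use gradient norms, update norms, loss changes and the entire history. The class excludes reading coordinates inside a layer, mixing different layers, and introducing random directions.

We also consider two variants. A protocol is *oblivious* if the sequence of layers in which uploads occur is fixed in advance, possibly at random. A *global-score* protocol may additionally read all the numbers $\|\nabla_lF(w)\|$ at any public $w$.

### D. Energy Model

As in [1], an upload costs its transmit power times its duration. For equal layers and comparable radios, uplink energy is proportional to the number of uploads, up to a constant factor. Structural rules, such as FLEAT's ban on omitting adjacent layers, only restrict a protocol, so our lower bounds cover them. Our algorithms do not impose such rules.

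## IV. TRIP

### A. Overview and Structure

Discarding low-scoring blocks can stop progress altogether. Take three scalar layers and two losses

$$F_{1,2}(w)=\pm2\big(w(1)+w(3)\big)+\tfrac12\big(w(2)-1\big)^2 .$$

With the pruning ratio held at $1/3$, both FLEAT devices omit layer 2 and their uploads cancel. The model stays at $0$, where $\|\nabla F\|=1$. Hence the rate in [1, Corollary 1] cannot hold at this fixed ratio.

TRIP instead scores the change in each block since its last upload.

**Algorithm 1 (TRIP).** Set $w=0$ and $\theta=\varepsilon/(4\sqrt{\nu(\Lambda)})$. Let $h_k(l)$ be the last block $l$ uploaded by device $k$. Repeat:

1. Each device computes $\nabla F_k(w)$. In the first round, and after a dense step, it uploads all blocks. Otherwise it uploads those with $\|\nabla_lF_k(w)-h_k(l)\|>\theta$.
2. The server forms $h=\frac1K\sum_kh_k$. It obtains $v$ from $h$ by zeroing the blocks of norm below $2\theta$.
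3. If $\|v\|\ge\varepsilon/4$, it takes the *sparse step* $w\leftarrow w-\frac{\varepsilon}{8\beta}\frac v{\|v\|}$.
4. Otherwise it collects all blocks and forms $g=\nabla F(w)$. If $\|g\|_N\le\varepsilon$, it outputs $w$. If not, it takes the *dense step* $w\leftarrow w-g/\beta$.

### B. Upper Bound on Uploads

**Theorem 1 (Uploads of TRIP).** *For every importance norm, TRIP with exact gradients outputs $w$ with $\|\nabla F(w)\|_N\le\varepsilon$ within $1+143T$ rounds. Each device makes at most $2L+160\Lambda T$ uploads.*

*Proof Sketch.* Threshold uploads are charged to the length of the sparse steps. A dense step occurs only when many small blocks together guarantee a large decrease. The definition of $\Lambda$ balances these two costs. Appendix A-B gives the complete proof. □

The numbers of gradient evaluations and downloads are thus within a constant factor of the usual guarantee for uncompressed descent.

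### C. Per-Round Budgets and Stochastic Gradients

A round deadline may limit device $k$ to $q_k\in[L]$ uploads and $\tau_k$ samples. For the top-$s$ norm, such limits can be met after one initial full upload.

**Algorithm 2 (Capped variant).** In round $r$, device $k$ averages $\tau_k$ independent unbiased gradient samples at $w_r$, each of variance at most $\sigma^2$, to obtain $g_k^r$. In round $0$ it uploads all blocks. Later it uploads the $q_k$ blocks in which $g_k^r$ differs most from $h_k$, as in EF21. The server keeps the $s$ largest blocks of $h$, calls the result $v_r$, and sets $w_{r+1}=w_r-\eta v_r$.

**Lemma 2 (Greedy tracking).** *Let $e_0=0$, and obtain $e_r$ from $e_{r-1}+d_r$ by zeroing its $q$ largest blocks. For all $s,q\in[L]$ and all $R$,*

$$\Big(\sum_{r=1}^R\|e_r\|_{(s)}^2\Big)^{1/2}\le\frac{4\sqrt{sL}}q\Big(\sum_{r=1}^R\|d_r\|^2\Big)^{1/2}.$$

**Theorem 2 (Capped uploads).** *Let $a_k=4\sqrt{sL}/q_k$, $\bar a=\frac1K\sum_ka_k$ and $Z=\frac1K\sum_k(1+2a_k)\sigma/\sqrt{\tau_k}$. With $\eta=1/(2\beta(1+\bar a))$, Algorithm 2 satisfies*

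$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(w_r)\|_{(s)}^2\le\frac{36(1+\bar a)\beta\Delta}R+20Z^2.$$

*Proof Sketch.* A step on $s$ layers is affected only by the top-$s$ norm of the tracking error, which Lemma 2 controls. Both proofs are in Appendix A-C. □

For this criterion, the usual slowdown $L/q$ is replaced by $1+\sqrt{sL}/q$.

## V. Performance Limits

### A. Lower Bound for Local Scores

**Theorem 3 (Main lower bound).** *Let $K\ge2$, $T\ge C$ and $D\ge(K+2)T$. Fix an importance norm and an integer $1\le s\le\min\{\Lambda,\lceil L/2\rceil\}$. Suppose a score-based protocol solves every instance with $(s+1)$-sparse $\nabla F$. Its worst-case total number of uploads is at least*

$$cK\big(L+\sqrt{L\nu(s)}\,T\big)\ \text{ if deterministic},\qquad c\big(L+\sqrt{L\nu(s)}\,T\big)\ \text{ if randomized}.$$

*Proof Sketch.* The loss consists of valleys of length about $\sqrt L$, in normalized units. Along each valley, every device acquires a new unit gradient in every layer, which smoothness permits over that distance. These gradients cancel except in $s$ layers. The scalars do not show whether two devices cancel in a layer until one of them uploads it. The next valley opens only after a constant fraction of the $s$ layers is found. Appendix B gives the complete proof. □

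**Corollary 1 (Optimal upload complexity).** *Let $K\ge2$, $T\ge C$ and $D\ge(K+2)T$. The optimal worst-case number of uploads, averaged over devices, of deterministic score-based protocols is:*

1. *$\Theta(L+\Lambda T)$ for every importance norm.*
2. *$\Theta(L+\sqrt{sL}\,T)$ for the Euclidean norm, over instances with $\|\nabla F\|_{(s)}^2\ge\gamma\|\nabla F\|^2$ everywhere. Here $2\le s\le L$, the coverage $\gamma\in(0,1]$ is fixed, and the upper constant is proportional to $1/\gamma$.*
3. *$\Theta(L+LT/\sqrt b)$ for the Euclidean norm, over instances in which, everywhere and for all $j$, the $j$ smallest blocks of $\nabla F$ carry at most a share $(j/L)^b$ of $\|\nabla F\|^2$. Here $1\le b\le L/2$.*

*For fixed $K$, the same orders hold for randomized protocols.*

*Proof.* For item 1, combine Theorem 1 with Theorem 3 at $s=\lceil\Lambda/2\rceil$. Lemma 1 gives $L\nu(s)\ge\Lambda^2/2$.

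For item 2, run TRIP with the top-$s$ norm and accuracy $\varepsilon\sqrt\gamma$. For the lower bound, apply Theorem 3 with the Euclidean norm and parameter $\lfloor s/2\rfloor$. Its instances are $s$-sparse.

For item 3, the largest $\lceil L/b\rceil$ blocks carry a share of at least $1-1/e$, so item 2 gives the upper bound. Conversely, let $\nabla F$ be $s$-sparse with $s=\lfloor L/b\rfloor$. Its $j$ smallest blocks carry a share of at most $(1-(L-j)/s)_+\le(j/L)^b$, by Bernoulli's inequality. Now apply item 2 with $\gamma=1$. □

Item 3 is the power-law model of [1], applied to the global gradient. A Lorenz exponent $b$ saves a factor of order $\sqrt b$ in the leading term.

### B. Comparison with Less and More Information

**Theorem 4 (Oblivious masks and global scores).** *Fix $K\ge2$, and let $T\ge CL$ and $D\ge(K+2)T$. For every importance norm, the optimal cost is $\Theta(LT)$ for oblivious protocols and $\Theta(\nu(L)T)$ for global-score protocols. For the Euclidean norm and $s$-sparse $\nabla F$, with $2\le s\le L$, the costs are $\Theta(LT)$ and $\Theta(sT)$. Randomization is allowed, and the constants depend only on $K$.*

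*Proof Sketch.* Gradient descent and the Gauss–Southwell rule [21] give the upper bounds. The lower bounds use the construction for Theorem 3 without cancelling layers. Appendix B-D gives the details. □

Global scores can be estimated by sketching, in the spirit of [11]. Each device reports the inner products of its blocks with a few shared Gaussian vectors, and the server averages them. These signed scalars reveal cancellation between devices, which local norms do not.

## VI. Conclusion

For deterministic score-based protocols, we determined the upload complexity of smooth nonconvex FL under every importance norm. When $s$ of $L$ layers carry the global gradient, local scores save a factor $\sqrt{L/s}$ in the leading term. No scoring rule, aggregation rule or number of local steps in this class saves more in the worst case. The optimal dependence on $K$ for randomized protocols remains open, as does the optimal dependence on a vanishing coverage $\gamma$.

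## Appendix A: Upper Bounds

### A. Proof of Lemma 1

A norm invariant under sign changes is monotone in the absolute values of its entries. Together with the triangle inequality, this gives item 1 and the monotonicity of $\nu$.

The vertices of $\{a\in[0,1]^L:\sum_la_l\le j\}$ are 0–1 vectors with at most $j$ ones, so convexity gives item 2. Applying item 2 to a vector with $j'\ge j$ entries equal to $j/j'$ completes item 3.

For $j\le\Lambda$ we have $\nu(j)/j\ge\nu(\Lambda)/\Lambda\ge\Lambda/L\ge j/L$. If $\Lambda<L$, then $L\nu(\Lambda)\le L\nu(\Lambda+1)<(\Lambda+1)^2\le4\Lambda^2$. If $\Lambda=L$, use $\nu(L)\le L$. □

### B. Proof of Theorem 1

After step 1, $\|h(l)-\nabla_lF(w)\|\le\theta$ for all $l$. Let $\mathcal A=\{l:\|h(l)\|\ge2\theta\}$.

*Sparse steps.* We have

$$\langle\nabla F(w),v\rangle\ge\sum_{l\in\mathcal A}\big(\|h(l)\|^2-\theta\|h(l)\|\big)\ge\tfrac12\|v\|^2 .$$

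By smoothness, a sparse step decreases $F$ by at least $\frac{\varepsilon^2}{64\beta}-\frac{\varepsilon^2}{128\beta}=\frac{\varepsilon^2}{128\beta}$.

*Dense steps.* Here $\|v\|<\varepsilon/4$. On $\mathcal A$ we have $\|g(l)\|\le\frac32\|h(l)\|$, so $\sum_{l\in\mathcal A}\|g(l)\|^2\le9\varepsilon^2/64$. Outside $\mathcal A$ we have $\|g(l)\|\le3\theta$. If $\|g\|^2\le9\theta^2\Lambda$, then Lemma 1 would give

$$\|g\|_N^2\le\tfrac9{64}\varepsilon^2+9\theta^2\nu(\Lambda)=\tfrac{45}{64}\varepsilon^2,$$

and the algorithm would have stopped. Hence

$$\|g\|^2>\frac{9\varepsilon^2\Lambda}{16\nu(\Lambda)}\ge\frac{9\varepsilon^2L}{64\Lambda},$$

and the step decreases $F$ by at least $\|g\|^2/(2\beta)$.

The total decrease is at most $\Delta$. There are therefore at most $128T$ sparse steps and at most $15\Lambda T/L\le15T$ dense steps. This proves termination and the bound on rounds.

*Uploads.* Full uploads occur in the first round, in the last round, and twice per dense step. They cost each device at most $2L+30\Lambda T$.

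Consider a threshold upload of block $l$ by device $k$. Only sparse steps have occurred since the previous upload of that block, and $\nabla_lF_k$ has moved by more than $\theta$ over them. For successive uploads of the block, these sets of steps are disjoint. By Cauchy–Schwarz, each sparse step $w\to w'$ satisfies

$$\sum_l\|\nabla_lF_k(w')-\nabla_lF_k(w)\|\le\sqrt L\,\beta\|w'-w\|=\sqrt L\,\varepsilon/8 .$$

So the device makes at most $128T\sqrt L\,\varepsilon/(8\theta)=64T\sqrt{L\nu(\Lambda)}\le128\Lambda T$ threshold uploads. □

### C. Proofs of Lemma 2 and Theorem 2

*Lemma 2.* Write $m\wedge L=\min\{m,L\}$ and define the norm $\rho_m(x)=\|x\|_{(m\wedge L)}/\sqrt{m\wedge L}$. Let $x^-$ be $x$ with its $q$ largest blocks zeroed. We claim that

$$\rho_m(x^-)\le\kappa_m\,\rho_{m+q}(x),\qquad \kappa_m=\begin{cases}1,&m<L,\\ \sqrt{1-q/L},&m\ge L.\end{cases}$$

If $m+q\le L$, the mean squared norm of the blocks ranked $q+1,\dots,q+m$ is at most that of the blocks ranked $1,\dots,q+m$. Otherwise the claim follows from $\|x^-\|^2\le(1-q/L)\|x\|^2$ and $m>L-q$. Consequently,

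$$\rho_m(e_r)\le\kappa_m\Big(\rho_{m+q}(e_{r-1})+\frac{\|d_r\|}{\sqrt{(m+q)\wedge L}}\Big).$$

Unrolling from $m=s$ gives $\rho_s(e_r)\le\sum_{j=1}^r\omega_j\|d_{r-j+1}\|$, where

$$\omega_j=\frac{\kappa_s\kappa_{s+q}\cdots\kappa_{s+(j-1)q}}{\sqrt{(s+jq)\wedge L}} .$$

The terms with $s+jq<L$ sum to at most $\sum_{j\le L/q}(jq)^{-1/2}\le2\sqrt L/q$. The remaining terms sum to at most $L^{-1/2}/(1-\sqrt{1-q/L})\le2\sqrt L/q$. Multiply by $\sqrt s$ and apply Young's convolution inequality. □

*Theorem 2.* For a random sequence of scalars or vectors, put $[\![X]\!]=(\mathbb E\sum_{r<R}\|X_r\|^2)^{1/2}$. All second moments below are finite by induction on $r$. Let $h_k^r$ and $h^r$ be the memories after the uploads of round $r$, and let $E_r=\|h^r-\nabla F(w_r)\|_{(s)}$.

The residual $g_k^r-h_k^r$ follows the recursion of Lemma 2 with $d_r=g_k^r-g_k^{r-1}$ for $r\ge1$ and $d_0=0$. Smoothness gives $[\![d]\!]\le\beta\eta[\![v]\!]+2\sigma\sqrt{R/\tau_k}$. Adding the sampling error and averaging over $k$,

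$$[\![E]\!]\le\bar a\beta\eta[\![v]\!]+Z\sqrt R .$$

Since $v_r$ has at most $s$ nonzero blocks,

$$F(w_{r+1})\le F(w_r)-\eta\|v_r\|^2+\eta E_r\|v_r\|+\tfrac12\beta\eta^2\|v_r\|^2 .$$

Sum over $r$, apply Cauchy–Schwarz, and use $\bar a\beta\eta+\beta\eta/2\le\frac12$. This yields

$$\Delta/\eta\ge\tfrac12[\![v]\!]^2-Z\sqrt R\,[\![v]\!]\ge\tfrac14[\![v]\!]^2-Z^2R .$$

Finally, $\|\nabla F(w_r)\|_{(s)}\le\|v_r\|+E_r$. Therefore

$$\mathbb E\sum_{r<R}\|\nabla F(w_r)\|_{(s)}^2\le\big(\tfrac32[\![v]\!]+Z\sqrt R\big)^2\le18\Delta/\eta+20Z^2R .\qquad\square$$

## Appendix B: Lower Bounds

### A. The Hard Instances

Assume that $K$ is even, and pair device $2j-1$ with device $2j$. Odd $K$ is treated at the end of this subsection.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Let $P=\max\psi'$, so that $P\ge4$. Choose integers $J\ge1$ and $1\le s\le u\le L$, and a real $M$, such that

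$$\sqrt{\nu(s)}\le M\le\sqrt s,\qquad s\le M\sqrt u.\tag{3}$$

Put $\lambda=12P\sqrt u$. In particular, $M\le\lambda/4$.

*Cells.* Each stage $t\in[J]$ has layer sets $I_t\subseteq U_t\subseteq[L]$ of sizes $s$ and $u$. A *cell* is a triple $(t,l,j)$ with $l\in U_t$ and $j\in[K/2]$. For each $l\in I_t$, at least $K/4$ of the cells $(t,l,j)$ are declared *active*. All other cells are inactive.

*Directions.* Choose mutually orthogonal unit vectors as follows. Layer 1 contains $z_1,\dots,z_J$. For each stage $t$, each layer $l\in U_t$ contains $y_{t,l}$ and the vectors $x_{t,l,2j-1}$ for $j\in[K/2]$. Define

$$x_{t,l,2j}=\begin{cases}y_{t,l},&(t,l,j)\text{ active},\\ x_{t,l,2j-1},&\text{otherwise}.\end{cases}$$

Dimension $D\ge(K+2)J$ suffices. In formulas, each of these symbols also denotes the coordinate of $w$ along that vector. Write $z_{\ge t}=(z_t,\dots,z_J)$.

*Losses.* Define $V$ by $V(0)=0$ and $V'(a)=-\min\{|a|,M,(2\lambda-a)_+\}$. Set

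$$A_t=\psi\Big(\frac{z_{t-1}}\lambda-1\Big)\Big(1-\psi\Big(\frac{\|z_{\ge t}\|}\lambda\Big)\Big),\qquad \Gamma_t=\psi\Big(\frac1s\sum_{l\in I_t}\psi(|y_{t,l}|)\Big),$$

where the first factor of $A_1$ is replaced by $1$. The losses are

$$F_k=\sum_{t=1}^JV(z_t)+\sum_{t=1}^JA_tB_{t,k},$$

$$B_{t,k}=\begin{cases}\sum_{l\in U_t}\arctan x_{t,l,k}-\Gamma_tM^2\arctan(z_t/M),&k\text{ odd},\\[2pt] -\sum_{l\in U_t}\arctan x_{t,l,k},&k\text{ even}.\end{cases}$$

Inactive cells cancel in the average. Hence $F=\sum_tV(z_t)+\sum_tA_tH_t$, with

$$H_t=\frac1K\sum_{(t,l,j)\text{ active}}\big(\arctan x_{t,l,2j-1}-\arctan y_{t,l}\big)-\tfrac12\Gamma_tM^2\arctan\frac{z_t}M .$$

Note that $|H_t|\le\pi s/2+\pi M^2/4\le3s$.

**Lemma 3.** *Let $c_0=1/(5P^2)$.*

1. *Each $\nabla F_k$ is $C_0$-Lipschitz, for an absolute constant $C_0$.*
2. *$F(0)-\inf F\le3\lambda MJ$.*
3. *At every point, $\nabla F$ is supported on $\{1\}\cup I_t$ for a single $t$.*
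4. *If $z_J=0$, then $\|\nabla F(w)\|_N\ge c_0\sqrt{\nu(s)}$.*

*Proof.* The closed supports of the $A_t$ are disjoint. Indeed, for $t<t'$, the support of $A_t$ requires $|z_{t'-1}|\le\lambda/2$, while that of $A_{t'}$ requires $z_{t'-1}\ge5\lambda/4$. This proves item 3. Item 2 follows from $F(0)=0$, $V\ge-2\lambda M$ and $3s\le\lambda M$.

For item 1, $V'$ is 1-Lipschitz, so it remains to bound the Hessian of a single product $A_tB_{t,k}$. Both factors are smooth because $\psi$ is constant near $0$. We have

$$|A_t|\le1,\qquad\|\nabla A_t\|\le2P/\lambda,\qquad\|\nabla^2A_t\|=O(\lambda^{-2}).$$

Also $\|\nabla\Gamma_t\|=O(s^{-1/2})$ and $\|\nabla^2\Gamma_t\|=O(s^{-1})$. The function $M^2\arctan(z_t/M)$ and its first two derivatives are $O(M^2)$, $O(M)$ and $O(1)$. Since $M^2\le s\le u$,

$$|B_{t,k}|=O(u),\qquad\|\nabla B_{t,k}\|=O(\sqrt u),\qquad\|\nabla^2B_{t,k}\|=O(1).$$

The product rule bounds the Hessian by $O(u/\lambda^2+\sqrt u/\lambda+1)=O(1)$.

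For item 4, write $V'(z)=(V'(z_i))_i$, so that

$$\nabla_zF=V'(z)+\sum_tA_t\nabla_zH_t+\sum_tH_t\nabla_zA_t .$$

The first two terms are coordinatewise nonpositive, so their sum has norm at least $\|V'(z)\|$. All the $z_i$ lie in layer 1, so $\|\nabla F\|_N\ge\|\nabla_zF\|$.

*Case 1: some $\nabla A_t\ne0$.* Then $z_{t-1}\in[5\lambda/4,3\lambda/2]$ or $\|z_{\ge t}\|\in[\lambda/4,\lambda/2]$. In the first event, $|V'(z_{t-1})|=M$. In the second, $|V'(z_i)|=\min\{|z_i|,M\}$ for all $i\ge t$. Either way $\|V'(z)\|\ge M$. By (3),

$$\|\nabla_zF\|\ge M-6Ps/\lambda\ge M/2 .$$

*Case 2: all $\nabla A_t=0$.* We are done unless $\|V'(z)\|<c_0M$. In that event every $i$ satisfies either $|z_i|=|V'(z_i)|<c_0M$ or $z_i>2\lambda-c_0M$. Let $t-1$ be the last index of the second kind, with $t=1$ if there is none. Since $z_J=0$, we have $t\le J$. Moreover $\|z_{\ge t}\|<c_0M$, and hence $A_t=1$.

If $\Gamma_t=1$, then $|\partial F/\partial z_t|\ge M/(2(1+c_0^2))\ge M/4$.

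If $\Gamma_t<1$, then more than $s/2$ of the layers $l\in I_t$ have $|y_{t,l}|<\frac12$. For each of them,

$$\Big|\frac{\partial F}{\partial y_{t,l}}\Big|\ge\frac14\cdot\frac45-\frac12\cdot\frac{P^2}s\cdot c_0M^2\ge\frac1{10}.$$

So $\|\nabla F\|_N^2\ge\nu(\lceil s/2\rceil)/100\ge\nu(s)/200\ge c_0^2\nu(s)$. □

*Scaling.* Let $\alpha=2\varepsilon/(c_0\sqrt{\nu(s)})$, and replace $F_k(w)$ by $\frac{C_0\alpha^2}\beta F_k\big(\frac{\beta w}{C_0\alpha}\big)$. Assumption 1 then holds, and $\|\nabla F\|_N\ge2\varepsilon$ whenever $z_J=0$. For a small absolute constant $c_1\le1$, Assumption 2 holds with

$$J=\Big\lfloor\frac{c_1\nu(s)T}{M\sqrt u}\Big\rfloor\le T,\tag{4}$$

provided that $J\ge1$. Scaling does not affect the arguments below, so we keep the unscaled notation.

For odd $K$, add one device with zero loss. All its vectors are combinations of public ones, so it can be ignored. The average loss shrinks by a factor of at least $2/3$, which leaves the gradient norm above $\varepsilon$.

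### B. What a Protocol Can Learn

We divide a run into consecutive *epochs*, each ending with an upload. During epoch $t$, cell $(t,l,j)$ is *exposed* once either device of pair $j$ has uploaded in layer $l$ during that epoch. The division is *admissible* if, at every moment of epoch $t$ before its final upload, one of the following holds:

- (E1) No active cell of stage $t$ is exposed.
- (E2) $K=2$, and at most $s/4$ active cells of stage $t$ are exposed.

**Lemma 4.** *For an admissible division, the following hold during each epoch $t\le J$, before its final upload.*

*(a) Every public vector is a linear combination of $z_1,\dots,z_{t-1}$, the vectors $x_{t',l,k}$ with $t'<t$, and the vectors $x_{t,l,k}$ of exposed cells. Private vectors of device $k$ may also involve its own $x_{t,l,k}$. In particular, any output has $z_J=0$. This holds however the controller makes its choices.*

*(b) Suppose that all $U_t=[L]$ and the protocol is score-based. Then the coefficients in (a), and all reported scalars, can be computed from the coins, the active cells of earlier stages, and the activity of the exposed cells. The rules of computation do not otherwise depend on the instance.*

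*Proof.* We use induction over the operations. A new epoch only enlarges the permitted vectors and the given information. Combine preserves both claims. An upload by device $k$ in layer $l$ exposes the cell containing $x_{t,l,k}$, so it preserves them too.

For Measure, every inner product between permitted vectors is $0$ or $1$. Those that do not involve two vectors of stage $t$ are known. Two differently indexed vectors of stage $t$ in the same layer coincide exactly when they belong to one inactive cell, or to the even devices of two active cells. For exposed cells this is known. A device's own vector in an unexposed cell is orthogonal to the vectors of all exposed cells. Under (E1) this holds because no exposed cell is active. Under (E2) it holds because each layer has only one cell at stage $t$.

For Evaluate, the query point has $z_i=0$ for all $i\ge t$. Thus $A_{t'}$ vanishes near it for $t'>t$. The derivatives of $V(z_i)$ and of every $A_{t'}$ in the directions $z_i$ with $i\ge t$ also vanish. The terms of stages $t'<t$ are known functions whose gradients use only permitted vectors, since each $y_{t',l}$ with $l\in I_{t'}$ equals some $x_{t',l,k}$.

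It remains to treat stage $t$. At an odd device, the coordinate $y_{t,l}$ can be nonzero only if an active cell in layer $l$ is exposed. This happens for at most $s/4$ layers, so $\Gamma_t$ vanishes near the query point. Even devices have no $\Gamma_t$ term. At every device, the stage-$t$ term is therefore locally $\pm A_t\sum_{l\in U_t}\arctan x_{t,l,k}$. Its gradient uses only $z_{t-1}$ and the device's own vectors. When $U_t=[L]$, its value and gradient coefficients follow from the inner products already determined. □

### C. Proof of Theorem 3

Take $u=L$ and $M=\sqrt{\nu(s)}$. Condition (3) holds by Lemma 1, because $s\le\Lambda$. By (4), $J=\lfloor c_1T\sqrt{\nu(s)/L}\rfloor$. Suppose first that $J\ge1$.

*Deterministic protocols.* End each epoch at its $n$-th upload, where $n=\lceil KL/8\rceil$. We choose the stages in order. Given the earlier stages, simulate epoch $t$ by the rules of Lemma 4(b), declaring every exposed cell inactive. Consider its first $n-1$ uploads, or all of them if there are fewer.

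Fewer than $L/2$ layers receive more than $K/4$ of these uploads. So at least $\lceil L/2\rceil\ge s$ layers each retain at least $K/4$ unexposed cells. Let $I_t$ consist of $s$ such layers, and make their unexposed cells active.

This choice agrees with the simulation and satisfies (E1). By Lemma 4, the simulation is the true run, however the later stages are completed. A protocol that stops before completing $J$ epochs outputs a point with $z_J=0$ and fails. A correct protocol therefore makes at least $JKL/8$ uploads.

*Randomized protocols.* It suffices to treat $K=2$. For larger even $K$, give $K/2$ devices a copy of each loss. Two devices can then simulate the protocol at the same cost.

Draw the $I_t$ independently and uniformly among the $s$-subsets of $[L]$. Put $m=\lfloor L/16\rfloor$. End an epoch at its $(m+1)$-st upload, unless one of its first $m$ uploads brings the number of exposed active cells above $s/4$. In that case end it at that upload and call it *short*. This division satisfies (E2).

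Condition on the coins and on $I_1,\dots,I_{t-1}$. By Lemma 4(b), the next exposed layer depends on $I_t$ only through the layers already exposed. The protocol is thus sampling without replacement. Extend its sample to exactly $m$ distinct layers. The expected number of them in $I_t$ is $ms/L\le s/16$, so the epoch is short with probability at most $1/4$.

Success requires completing $J$ epochs. With fewer than $J(m+1)/2$ uploads, more than $J/2$ of them must be short. By Markov's inequality this has probability at most $1/2$. Hence success with probability $2/3$ on every instance requires at least $J(m+1)/2\ge JL/32$ uploads.

*The additive term.* Take one stage with $s=1$ and $U_1=[L]$, and use the simpler losses

$$F_k=(-1)^{k+1}\sum_l\arctan x_{1,l,k}.$$

They are 1-smooth, the gap is at most $\pi/2$, and $\nabla F$ is 1-sparse. Its norm is at least $1/4$ whenever $y_{1,l}=0$ for the layer $l\in I_1$. For $T\ge C$, these losses can be scaled to satisfy both assumptions with this norm at least $2\varepsilon$.

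The proof of Lemma 4 applies with the $z$ and $\Gamma$ terms removed. It shows that public vectors have $y_{1,l}=0$ until the first epoch ends. The two arguments above, with $J=1$, give the bounds $KL/8$ and $L/32$.

If (4) gives $J\ge1$, then $JL\ge\frac12c_1T\sqrt{L\nu(s)}$. Otherwise $c_1T\sqrt{L\nu(s)}<L$. In both cases, the larger of the available bounds proves the theorem. □

### D. Proof of Theorem 4

*Upper bounds.* Gradient descent with full uploads is oblivious and stops within $2T+1$ rounds.

With global scores, the controller can test the criterion directly. If the test fails, the largest block has squared norm above $\varepsilon^2/\nu(L)$, or above $\varepsilon^2/s$ in the sparse Euclidean case. All devices upload that block, and the server takes a gradient step of size $1/\beta$ on it. There are at most $2\nu(L)T$ or $2sT$ such steps, respectively.

*Lower bounds.* As before, it suffices to treat $K=2$.

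For oblivious protocols, take $u=s=M=1$, with $U_t=I_t$ independent uniform singletons. Then $\nabla F$ is 2-sparse and $J=\lfloor c_1T\rfloor$. Fix the coins, and define epochs on the upload schedule as in the randomized argument. The first $m$ scheduled layers of epoch $t$ are independent of $I_t$, so the epoch is short with probability at most $1/16$. Lemma 4(a) and the same counting give $JL/32=\Omega(LT)$ uploads.

For global scores, take $U_t=I_t=[s]$ and $M=\sqrt s$. Then $\nabla F$ is $s$-sparse and $J=\lfloor c_1\nu(s)T/s\rfloor\ge1$. End each epoch once more than $s/4$ of its cells are exposed. Lemma 4(a) is unaffected by additional scalars, so success requires at least $Js/4=\Omega(\nu(s)T)$ uploads. Taking $s=L$ proves the general claim. Taking $\nu(s)=s$ proves the sparse Euclidean claim. □
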